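\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\stableset}{\textup{\textsc{independent-set}}}
\newcommand{\minradius}{\textup{\textsc{polytope-min-radius}}}
\newcommand{\maxradius}{\textup{\textsc{polytope-max-radius}}}
\newcommand{\mmatrix}{\textup{\textsc{polytope-M-matrix}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\diag}{diag}

\title{Stable matrices in a polytope: \\ NP-hardness from $2\times 2$ blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vlassis and Jungers proved that it is NP-hard to decide whether the convex hull of a given list of rational matrices contains a matrix of spectral radius less than one. Their proof rests on the Motzkin--Straus theorem. We give a reduction from the independent set problem that needs only the eigenvalues of a $2\times2$ matrix and one counting inequality. It covers the Hurwitz and M-matrix versions of the question, and it shows that hardness persists for block diagonal matrices with blocks of order at most two. The same counting removes the Motzkin--Straus theorem from their hardness proof for spectral radius larger than one. By a separate argument, which does use that theorem, we also prove their conjecture that continuous-time stabilizability by switching within a polytope is NP-hard.
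\end{abstract}

\section{Introduction}

When the matrix of a linear system is known only approximately, a common model in robust control confines it to a polytope $P=\conv\{A_1,\dots,A_m\}$. The state then evolves, in discrete or in continuous time, according to
\begin{align}
x(t+1)&=A(t)\,x(t),\\
\dot x(t)&=A(t)\,x(t),
\end{align}
with $A(t)\in P$. The uncertainty is called \emph{fixed} if $A(t)$ must be constant, and \emph{switching} if $t\mapsto A(t)$ may be any signal (measurable, in continuous time). Throughout the paper, the input is the list $A_1,\dots,A_m$ and its entries are rational. Each setting leads to two questions.

\begin{problem}{\tt[Stabilizability]}
Does some admissible choice of $A(\cdot)$ send every initial state to zero asymptotically?
\end{problem}

\begin{problem}{\tt[Stability]}
Does every admissible choice of $A(\cdot)$ do so?
\end{problem}

Gurvits and Olshevsky \cite{GO} established the hardness of continuous-time stability. Vlassis and Jungers \cite{VJ}, building on \cite{Vlassis}, settled the other three questions with fixed uncertainty. Their main theorem is that discrete-time stabilizability is NP-hard, and they deduce the continuous-time case from it. They construct a bordered matrix whose spectral radius is a function of one quadratic form. The minimum of that form over the simplex is then supplied by the theorem of Motzkin and Straus \cite{MS}, a weighted form of Tur\'an's theorem.

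Related results concern other descriptions of the set of matrices. Blondel and Tsitsiklis \cite{BT} treat interval families. Fercoq \cite{Fercoq} treats nonnegative matrices subject to linear inequalities, by way of Matsui's theorem on linear multiplicative programming \cite{Matsui}. Recently, L\"ofberg \cite{Lofberg} and Ahmadi, Chaudhry, Narang and Tang \cite{ACNT} proved hardness for the families that arise in static output feedback, which takes considerably more work; \cite{ACNT} also reports a result of Chaudhry for general affine subspaces.

The purpose of this paper is a simpler proof of the main theorem of \cite{VJ}. An extremal theorem is needed there because all the constraints of a graph are added up into a single form. We keep them apart, since a block diagonal matrix is stable exactly when each of its blocks is. One block for each vertex caps the weight of that vertex, so the total weight has to spread out. One block for each edge prevents its two ends from both being heavy. The heaviest vertices then form an independent set.

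Table~\ref{tab} compares the ingredients of the proofs. The only outside result needed for its first three rows is the NP-completeness of \stableset. The last row is Conjecture~1 of \cite{VJ}; it is proved in Section~\ref{sec-switch}, and nothing else depends on it.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Question & In \cite{VJ} & In this paper\\
\hline
Stabilizability, discrete, fixed & Motzkin--Straus & Counting\\
Stabilizability, continuous, fixed & Motzkin--Straus, M-matrices & Counting\\
Stability, discrete, fixed & Motzkin--Straus & Counting, squares\\
Stabilizability, continuous, switching & Open & Motzkin--Straus\\
\hline
\end{tabular}
\caption{What the hardness proofs rely on.}\label{tab}
\end{table}

\section{Fixed uncertainty in discrete time}

Here both questions concern the spectral radius $\rho$, because the powers of a matrix $A$ tend to zero if and only if $\rho(A)<1$. All our reductions start from \stableset: given a graph $\G$ on the vertices $1,\dots,n$ and an integer $j$ with $2\le j\le n$, decide whether $\G$ has $j$ pairwise non-adjacent vertices. This problem is NP-complete \cite{GJ}. We write $C$ for the adjacency matrix of $\G$, $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, and $J=\one\one^\top$.

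\subsection{Stabilizability}

\begin{problem}[\minradius]
Does $\conv\{A_1,\dots,A_m\}$ contain a matrix $A$ with $\rho(A)<1$?
\end{problem}

\begin{theorem}\label{thm-min}
\minradius\ is NP-hard, even for nonnegative matrices with a common block diagonal structure whose blocks have order at most two.
\end{theorem}

\begin{proof}
Given $(\G,j)$ and $y\in\re^n$, let $B(y)$ be the block diagonal matrix with a block
\[
\begin{bmatrix}y_u\end{bmatrix}\ \text{ for each vertex } u,
\qquad
\begin{bmatrix}0&2n\,y_u\\ 2n\,y_v&0\end{bmatrix}\ \text{ for each edge } uv .
\]
The reduction outputs $A_i=(j-\frac12)B(e_i)$ for $i=1,\dots,n$, which takes polynomial time. As $B$ is linear, the polytope consists of the matrices $B(y)$ with $y\ge0$ and $\sum_u y_u=j-\frac12$. The blocks have eigenvalues $y_u$ and $\pm2n\sqrt{y_uy_v}$, so $\rho(B(y))<1$ if and only if
\begin{equation}\label{eq-key}
y_u<1\ \text{ for each vertex } u,
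\qquad
\sqrt{y_uy_v}<\frac1{2n}\ \text{ for each edge } uv .
\end{equation}

If $\G$ has an independent set of size $j$, share the weight $j-\frac12$ equally among its vertices. Then \eqref{eq-key} holds.

Conversely, suppose that \eqref{eq-key} holds, and number the vertices so that $y_1\ge\dots\ge y_n$. The first $j-1$ weights are below $1$ and the others are at most $y_j$, so
\[
j-\tfrac12\;\le\;(j-1)+n\,y_j .
\]
Hence $y_1\ge\dots\ge y_j\ge\frac1{2n}$, and by \eqref{eq-key} no two of the vertices $1,\dots,j$ are adjacent.
\end{proof}

The entries of the $A_i$ are multiples of $\frac12$ not exceeding $2n^2$, so the problem is NP-hard in the strong sense. The order of the blocks cannot be lowered unless $\mathrm P=\mathrm{NP}$, since for diagonal matrices the question is a linear program.

The ingredients have precedents. The choice of \stableset, with one matrix for each vertex, comes from \cite{Vlassis,VJ}. Giving each constraint its own small system is the method of hardness proofs for simultaneous stabilization \cite{BT,ACNT,Lofberg}. The edge block is the smallest case of the cyclic matrix with which Fercoq \cite{Fercoq} turns a product into a spectral radius. It is also known that, for $y\ge0$, the spectral radius of $C\diag(y)$ vanishes exactly when the support of $y$ is independent \cite{DDZ}; for zero-one vectors this gives the hardness of minimizing the spectral radius by deleting vertices (see, e.g., \cite{ATSK}). The vertex blocks, the factor $2n$ and the total weight $j-\frac12$ are what make this observation work on a simplex and at the threshold $1$.

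The matrices of \cite{VJ} have order $n+1$, whereas ours grow with the number of edges. Nothing is lost by this, because the blocks can be superimposed.

\begin{proposition}\label{prop-small}
\minradius\ is also NP-hard for $n$ nonnegative matrices of order $n$ and rank one.
\end{proposition}

\begin{proof}
In the reduction above, replace $B(y)$ by $M(y)=(I+2nC)\diag(y)$. Each $M(e_i)$ has rank one. For $y\ge0$ the matrix $M=M(y)$ is nonnegative, so $(M^k)_{uu}\ge y_u^k$ for each vertex $u$, and $(M^{2k})_{uu}\ge(4n^2y_uy_v)^k$ for each edge $uv$. If $\rho(M)<1$, these entries tend to zero. This gives \eqref{eq-key}, and hence an independent set of size $j$.

Conversely, let $y$ equal $\theta=1-\frac1{2j}$ on such a set and $0$ elsewhere. Then $D=\diag(y)$ satisfies $DCD=0$ and $D^2=\theta D$. Thus $M^2=\theta M$ and $\rho(M)\le\theta<1$.
\end{proof}

\subsection{Stability}

\begin{problem}[\maxradius]
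Does $\conv\{A_1,\dots,A_m\}$ contain a matrix $A$ with $\rho(A)>1$?
\end{problem}

For this problem we keep the bordered matrices of \cite{VJ} but put a heavy penalty on the edges. It is then enough, once again, to look at the $j$ largest weights.

\begin{theorem}\label{thm-max}
\maxradius\ is NP-hard, even for $n$ nonnegative matrices of order $n+1$.
\end{theorem}

\begin{proof}
Given $(\G,j)$, put
\[
Q=I+n^2C,\qquad R=\frac{n^2J-Q}{n^2j^2-j-\frac14},\qquad
F(y)=\begin{bmatrix}0&Ry\\ y^\top&0\end{bmatrix}.
\]
The matrix $R$ is nonnegative. The reduction outputs $A_i=jF(e_i)$ for $i=1,\dots,n$, so the polytope consists of the $F(y)$ with $y\ge0$ and $\sum_uy_u=j$. The square of $F(y)$ is block diagonal with blocks $Ryy^\top$ and $y^\top Ry$, whence
\[
\rho(F(y))^2=y^\top Ry=\frac{n^2j^2-y^\top Qy}{n^2j^2-j-\frac14}.
\]
If $y$ is the indicator vector of an independent set of size $j$, then $y^\top Qy=j$ and $\rho(F(y))>1$.

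Suppose there is no such set. Take any $F(y)$ in the polytope, and number the vertices so that $y_1\ge\dots\ge y_n$. Two of the first $j$ vertices are adjacent, so $y^\top Cy\ge2y_j^2$. Also $\sum_{u<j}y_u\ge j-ny_j$. Using $y_u^2\ge2y_u-1$ for $u<j$, we obtain
\[
y^\top Qy\;\ge\;2(j-ny_j)-(j-1)+2n^2y_j^2\;=\;j+\tfrac12+2\big(ny_j-\tfrac12\big)^2 .
\]
Therefore $\rho(F(y))<1$.
\end{proof}

The last inequality is strict, so the system is stable exactly when $\G$ has no independent set of size $j$. In other words, detecting a failure of discrete-time stability under fixed uncertainty is NP-hard.

\section{Stabilizability with fixed uncertainty in continuous time}

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A matrix $A$ is a \emph{nonsingular M-matrix} if its off-diagonal entries are nonpositive and $-A$ is Hurwitz. Because the spectrum of $B(y)$ is explicit, the two remaining results of \cite{VJ} follow from these definitions alone.

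\begin{problem}[\mmatrix]
Does $\conv\{A_1,\dots,A_m\}$ contain a nonsingular M-matrix?
\end{problem}

\begin{theorem}\label{thm-M}
\mmatrix\ is NP-hard, even for matrices with a common block diagonal structure whose blocks have order at most two.
\end{theorem}

\begin{proof}
With $A_i$ as in the proof of Theorem~\ref{thm-min}, the convex combinations of the $I-A_i$ are the matrices $I-B(y)$. Their off-diagonal entries are nonpositive, and their eigenvalues $1-y_u$ and $1\pm2n\sqrt{y_uy_v}$ are all positive exactly when \eqref{eq-key} holds.
\end{proof}

\begin{corollary}
It is NP-hard to decide whether $\conv\{A_1,\dots,A_m\}$ contains a Hurwitz matrix, that is, whether the continuous-time system is stabilizable under fixed uncertainty.
\end{corollary}

\begin{proof}
Use the matrices $A_i-I$. The matrix $B(y)-I$ is Hurwitz exactly when \eqref{eq-key} holds.
\end{proof}

Both problems are also NP-hard for $n$ matrices of order $n$. Indeed, the spectral radius of a nonnegative matrix is one of its eigenvalues (Perron--Frobenius, see \cite{BP}), so in Proposition~\ref{prop-small} the matrix $M(y)-I$ is Hurwitz if and only if $\rho(M(y))<1$.

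\section{Stabilizability with switching uncertainty in continuous time}\label{sec-switch}

Given $(\G,j)$, put $N=I+C$ and $a=j-1\ge1$. Vlassis and Jungers \cite[Conjecture~1]{VJ} conjectured that the polytope generated by
\begin{equation}\label{eq-VJ}
A_i=\begin{bmatrix}-I&Ne_i\\ e_i^\top&-1/a\end{bmatrix},\qquad i=1,\dots,n,
\end{equation}
can be stabilized by switching only if it contains a Hurwitz matrix, and hence that the switching problem is NP-hard. We know of no earlier proof. The conjecture concerns these particular matrices, and for them we use the Motzkin--Straus theorem \cite{MS} in the following form: if every independent set of $\G$ has at most $a$ vertices, then
\begin{equation}\label{eq-MS}
w^\top Nw\ge(\one^\top w)^2/a\qquad\text{for all } w\ge0 .
\end{equation}

\begin{theorem}\label{thm-switch}
Let $P$ be the convex hull of the matrices \eqref{eq-VJ}. The following are equivalent:
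\begin{enumerate}
\item[(i)] $\G$ has an independent set of size $j$;
\item[(ii)] $P$ contains a Hurwitz matrix;
\item[(iii)] for some measurable $A:\re_+\to P$, the solution of $\dot x=A(t)x$ with $x(0)=(0,\dots,0,1)^\top$ tends to zero.
\end{enumerate}
Consequently, continuous-time stabilizability with switching uncertainty is NP-hard, whether or not the signal may depend on the initial state.
\end{theorem}

\begin{proof}
Assume (i), and let $\pi$ be the uniform probability vector on the independent set, so that $\pi^\top N\pi=1/j$. The characteristic polynomial of $\sum_i\pi_iA_i$ is
\[
(\lambda+1)^{n-1}\big((\lambda+1)(\lambda+1/a)-1/j\big).
\]
Since $a<j$, the quadratic factor has positive coefficients, which gives (ii). Next, (ii) implies stabilizability in either sense, and stabilizability in either sense implies (iii).

It remains to show that (iii) fails when (i) does. Let $A(t)=\sum_i\pi_i(t)A_i$ be a measurable signal. The probability vector $\pi(t)$ appears in the last row of $A(t)$, so it is measurable too. The solution in (iii) is $x=(Nw,z)$, where
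\[
\dot w=-w+z\pi,\qquad \dot z=\pi^\top Nw-z/a,\qquad w(0)=0,\quad z(0)=1 .
\]
Here and below, functions are locally absolutely continuous and derivatives are taken almost everywhere. The off-diagonal coefficients of this linear system are nonnegative, so $w\ge0$ and $z\ge0$. Then $\dot z\ge-z$, and $z$ stays positive. Put
\[
H=N-J/a,\qquad p=w^\top Hw,\qquad L=z+\one^\top w/a .
\]
By \eqref{eq-MS} we have $p\ge0$. Since $\one^\top\pi=1$, differentiation gives $\dot L=\pi^\top Hw$ and $\dot p=-2p+2z\dot L$. Hence
\[
\frac{d}{dt}\Big(L-\frac{p}{2z}\Big)=\frac{p\,(2z+\dot z)}{2z^2}\ge0 .
\]
The function $L-p/(2z)$ starts at $1$, so $L\ge1$ at all times. Finally $\|x\|_1=\one^\top Nw+z\ge L\ge1$, and $x$ does not tend to zero.
\end{proof}

\section{Conclusion}

Finding a stable matrix in a polytope given by its vertices is already hard when the system splits into subsystems of dimension at most two that share only their parameters. In that case stability is the list of inequalities \eqref{eq-key}, and an independent set is recovered from any stable matrix by sorting the weights. This is the main simplification offered here. In Theorem~\ref{thm-max} the gain is smaller: the argument becomes self-contained, but it still passes through a quadratic form.

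In all these reductions the number of matrices grows with the input, as it does in \cite{VJ}. We have not addressed polytopes given by inequalities, nor discrete-time stabilization by switching over the whole polytope.

\end{document}
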